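# Unbiased Information Packets in Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

An *information packet* is a small set of sources, chosen from a large pool, that should give a deliberating panel a balanced view. Selection is known to reduce bias when evidence is one-dimensional, noise is Gaussian and bias is a regression intercept. We study the case where the sources' slants are arbitrary independent symmetric random vectors and bias is any norm of their sum. Our main result is that if the *expected* number of $m$-source packets with bias at most $r$ exceeds $C^m$, then with probability at least $1-e^{-m}$ some nonempty packet of at most $2m$ sources has bias at most $2r$. The constant $C$ is absolute, both factors of 2 are optimal, and the logarithmic loss of the Kahn–Kalai theorem does not appear. For identically distributed sources, we deduce that the best packet of even size $m$ among $km$ sources is as balanced as the best of $k^{\Theta(m)}$ independent packets, up to a constant factor.

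## 1. Introduction

The organizers of a citizens' assembly must decide what its members will read. Many sources are available, nearly all of them slanted in some way, and there is room for only a few. The hope is to find a packet in which the slants cancel.

Halpern & Procaccia gave this hope a mathematical form. In their model a source is a point in the plane, recording strength of evidence and strength of support, and the bias of a packet is the intercept of its regression line. They cut a pool of $km$ sources into $k$ disjoint packets and keep the best one. Under Gaussian noise, this procedure, $F^{min}$, has smaller bias than the whole pool by a factor of order $\sqrt k$.

They analyze $F^{min}$ as a stand-in for the optimal procedure $F^{opt}$, and they leave open multi-dimensional evidence and nonlinear notions of bias. These extensions matter because a real packet must be balanced in many respects at once. It is then unclear whether the exponentially many candidate packets are of much use, since they overlap heavily and might all fail for the same reason. This leads to our question:

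> *When bias has many dimensions and the distribution of sources is arbitrary, what determines how balanced the best packet can be?*

### 1.1. Overview of Our Model and Results

We represent the slant of source $i$ by a vector $V_i$ in a normed space, and the bias of a packet $S$ by $\|\sum_{i\in S}V_i\|$. We assume only that the slants are independent and *symmetric*, meaning that $V_i$ and $-V_i$ have the same distribution.

For example, suppose source $i$ presents evidence $X_i$ of any kind and expresses support $f^\star(X_i)+\xi_i$, where $f^\star$ is the ground truth and the noise $\xi_i$ is symmetric given $X_i$. For a class $\mathcal H$ of test functions, take $V_i=(\xi_i h(X_i))_{h\in\mathcal H}$ with the supremum norm. A packet has small bias when no test in $\mathcal H$ detects a systematic slant, much as in multiaccuracy (Kim et al., 2019). The evidence itself may be as one-sided as we like. Section 4 connects this notion to the regression intercept.

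The easiest quantity to compute in this model is the expected number of packets of size $m$ and bias at most $r$. If it is close to zero, such packets are unlikely to exist. Our main result, Theorem 1, is a converse. If the expectation exceeds $C^m$, then with high probability there is a nonempty packet of size at most $2m$ and bias at most $2r$. The factor $C^m$ is what one gains by enlarging the pool by a constant factor.

For identically distributed sources we control the size more closely. Suppose that a random packet of size $m$ has bias at most $r$ with probability $u^{-m}$, so that a pool of order $um$ is necessary.

- A pool of $Cum$ sources contains a packet of size between $m$ and $2m$ with bias $O(r\log 2u)$. The factor multiplying $r$ falls to a constant as the pool grows, at a rate we determine (Theorem 2).
- For even $m$ and $u\ge2$, a pool of $u^Cm$ sources contains a packet of size exactly $m$ with bias $O(r)$ (Theorem 3).

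Theorem 4 shows that both factors of 2, the rate in Theorem 2 and the parity condition are necessary, and that symmetry cannot be relaxed to mean zero. In Section 4 we apply these results to assemblies that consider several issues and to nonlinear regression.

### 1.2. Related Work

The optimal balancing of random numbers and vectors has been studied for particular distributions and norms, usually by the second moment method (Karmarkar et al., 1986; Turner et al., 2020). Work on selecting a subsample to improve an estimator likewise treats particular families of models (Ma et al., 2018; Barak-Pelleg & Berend, 2026). Smirnov & Vershynin (2026) allow general symmetric steps and general norms on $\mathbb R^d$. They keep a walk inside a convex body by discarding steps online, at a cost bounded through the Fisher information of the body. Their guarantee is algorithmic and aims to retain most steps. Ours is existential, applies to arbitrarily sparse selections, and is stated in terms of the first moment of the given distribution.

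The closest general results are the theorems of Frankston et al. (2021) and Park & Pham (2024), which resolve a conjecture of Kahn & Kalai (2007). In our setting these theorems lose a factor of $\log m$ in the size of the pool. Their hypotheses also involve more than the expected number of solutions. Shangguan (2026) replaces $\log m$ by the logarithm of the VC dimension, but here that dimension can be of order $m$. The logarithm is necessary for general mean-zero slants (Theorem 4). We show that symmetry removes it, at the price of the two factors of 2.

On a technical level, Lemma 1 is a form of the planting trick (Achlioptas & Coja-Oghlan, 2008), as used by Mossel et al. (2022) to prove the spread lemma of Alweiss et al. (2021). Subtracting two sets with nearly equal sums is the idea behind partial coloring (Beck, 1981). That method chooses the signs of the vectors, whereas we cannot reverse the slant of a source. Lemma 2, which to our knowledge is new, overcomes this. Its basic case would follow from the robust sunflower lemma for families of $(C\log m)^m$ sets, but that route cannot reach $C^m$ (Alweiss et al., 2021).

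## 2. Terminology

Let $E$ be a separable normed space. We use only addition, the triangle inequality and $\|{-x}\|=\|x\|$, so $E$ may equally be a separable abelian group with a translation-invariant metric.

A *pool* is a sequence $V=(V_1,\dots,V_n)$ of independent symmetric random elements of $E$. It is *i.i.d.* if they share a distribution. A *packet* is a set $S\subseteq[n]$. We write $V_S=\sum_{i\in S}V_i$ and $\mathsf{bias}(S)=\|V_S\|$, and we call $S$ *$r$-balanced* if $\mathsf{bias}(S)\le r$. Let

$$M(m,r)=\sum_{|S|=m}\Pr[\mathsf{bias}(S)\le r]$$

be the expected number of $r$-balanced packets of size $m$.

We write $\binom n{\le \ell}=\sum_{j\le \ell}\binom nj$, and $A\triangle A'$ for symmetric difference. The letter $C$ denotes a sufficiently large absolute constant, which may differ between statements.

## 3. Theoretical Analysis

A large expectation can come entirely from rare pools, so it does not by itself produce even one balanced packet. Our strategy has two steps. We first show that a typical pool can be turned into one with many balanced packets by altering only $m$ sources. We then find two of these packets that share the altered sources, so that those sources cancel in the difference, and whose difference has exactly the signs that the pool provides.

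### 3.1. Upper Bounds

**Theorem 1.** *For every pool, every $r\ge0$ and all integers $0\le \ell<m$, if*

$$M(m,r)\ \ge\ C^m\binom n{\le\ell},$$

*then with probability at least $1-e^{-m}$ there is a $2r$-balanced packet $S$ with $2\ell<|S|\le 2m$.*

The case $\ell=0$ is the statement in the abstract. It turns very small probabilities into very large ones. Suppose a pool contains an $r$-balanced packet of size $m$ with probability only $e^{-m}$. The union of $c$ independent copies of that pool has $M(m,r)\ge (c/e)^m$, so the theorem applies once $c\ge eC$.

The proof rests on three lemmas.

**Lemma 1.** *Let $Z=(Z_1,\dots,Z_n)$ have independent coordinates. Let $\mathcal G(z)\subseteq\mathcal F(z)$ be families of $m$-subsets of $[n]$ that depend measurably on $z$. Suppose that whether $A\in\mathcal F(z)$ depends only on $(z_i)_{i\in A}$, and that $M=\mathbb E|\mathcal F(Z)|>0$. Then for every $t>0$, with probability at least*

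$$1-\frac{t+\mathbb E|\mathcal F(Z)\setminus\mathcal G(Z)|}{M},$$

*one can change at most $m$ coordinates of $Z$ to obtain a point $z'$ with $|\mathcal G(z')|\ge t$.*

*Proof.* For an $m$-set $A$, let $Z^A$ be $Z$ with the coordinates in $A$ independently resampled. Let $\mathcal B$ be the event that $\Pr[|\mathcal G(Z^A)|\ge t\mid Z]=0$ for every $A$. Outside $\mathcal B$, the required point exists.

The event $A\in\mathcal F(Z^A)$ is independent of $Z$, and $Z^A$ has the distribution of $Z$. Hence

$$\begin{aligned}
\Pr[\mathcal B]\cdot\Pr[A\in\mathcal F(Z)]&=\Pr[\mathcal B,\ A\in\mathcal F(Z^A)]\\
&\le\Pr[A\in\mathcal F(Z^A),\ |\mathcal G(Z^A)|<t]\\
&=\Pr[A\in\mathcal F(Z),\ |\mathcal G(Z)|<t].
\end{aligned}$$

Summing over $A$ gives

$$\Pr[\mathcal B]\cdot M\le\mathbb E\big[|\mathcal F(Z)|\cdot\mathbb I[|\mathcal G(Z)|<t]\big]\le t+\mathbb E|\mathcal F(Z)\setminus\mathcal G(Z)|.\qquad\square$$

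**Lemma 2.** *Let $\mathcal K$ be a nonempty family of $m$-subsets of $[n]$, and consider a graph on $\mathcal K$ whose independent sets have size at most $D$. Color the elements of $[n]$ red or blue, uniformly and independently. With probability at least*

$$1-2\cdot4^m\left(D/|\mathcal K|\right)^{1/3},$$

*there are adjacent $A,A'\in\mathcal K$ such that $A\setminus A'$ is entirely red and $A'\setminus A$ is entirely blue.*

*Proof.* Let $\theta=(D|\mathcal K|^2)^{1/3}$ and $\delta=4^m(D/|\mathcal K|)^{1/3}$. Call a set $T$ *popular* if it is contained in at least $\theta$ members of $\mathcal K$. Each member has $2^m$ subsets, so there are at most $2^m|\mathcal K|/\theta$ popular sets.

For $T\subseteq A\in\mathcal K$, call the pair $(T,A)$ *stuck* if $A$ has no neighbor $A'\supseteq T$ for which $A'\setminus A$ is entirely blue. This event depends only on the colors outside $A$, so

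$$\Pr[(T,A)\text{ is stuck}]=2^m\Pr[(T,A)\text{ is stuck and }A\text{ is entirely blue}].$$

Fix $T$ and a coloring. The entirely blue sets $A$ for which $(T,A)$ is stuck form an independent set, because if two of them were adjacent, neither pair would be stuck. There are therefore at most $D$ of them. By the displayed identity, the expected number of stuck pairs with a given $T$ is at most $2^mD$. Markov's inequality now gives

$$\Pr[\text{at least }\theta\text{ pairs with popular }T\text{ are stuck}]\le\frac{4^mD|\mathcal K|}{\theta^2}=\delta.\tag{1}$$

Next, apply Lemma 1 to the coloring, with $\mathcal F=\mathcal G$ the family of entirely red members of $\mathcal K$. Here $M=2^{-m}|\mathcal K|$, and we take $t=2^m\theta$. Except with probability $4^m\theta/|\mathcal K|=\delta$, there is a set $J$ with $|J|\le m$ such that at least $2^m\theta$ members of $\mathcal K$ are red outside $J$. At least $\theta$ of these members have the same intersection $T$ with $J$. In particular, $T$ is popular.

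Unless the event in (1) occurs, one of these members $A$ gives a pair $(T,A)$ that is not stuck. It has a neighbor $A'\supseteq T$ with $A'\setminus A$ entirely blue. Finally, $A\setminus A'\subseteq A\setminus T=A\setminus J$ is entirely red. $\square$

The third lemma combines the first two, in a form that serves all of our upper bounds.

**Lemma 3.** *Fix a pool $V$, a point $x\in E$, a radius $r\ge0$ and a set $L$ of positive integers. For $v\in E^n$ let*

$$\mathcal F(v)=\{A\subseteq[n]:|A|=m,\ \|v_A-x\|\le r\},$$

*and suppose $M=\mathbb E|\mathcal F(V)|>0$. Let $\mathcal G(v)\subseteq\mathcal F(v)$ depend measurably on $v$. Suppose that for every $v$, each subfamily of $\mathcal G(v)$ with more than $D$ members contains $A,A'$ with $|A\triangle A'|\in L$. Then the probability that no $2r$-balanced packet has size in $L$ is at most*

$$\frac{\mathbb E|\mathcal F(V)\setminus\mathcal G(V)|}{M}+3\cdot4^m\left(\frac DM\right)^{1/4}.$$

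*Proof.* Let $N=(DM^3)^{1/4}$ and apply Lemma 1 with $t=2^mN$. Except with probability

$$\frac{\mathbb E|\mathcal F(V)\setminus\mathcal G(V)|}M+2^m\left(\frac DM\right)^{1/4},$$

there is a point $v'$ with $|\mathcal G(v')|\ge2^mN$ that agrees with $V$ outside a set $J$ of size at most $m$. Condition on such a value of $V$.

Choose $\mathcal K\subseteq\mathcal G(v')$ with at least $N$ members, all having the same intersection with $J$. For $A,A'\in\mathcal K$, the set $A\triangle A'$ avoids $J$, so

$$\|V_{A\setminus A'}-V_{A'\setminus A}\|=\|v'_A-v'_{A'}\|\le2r.\tag{2}$$

Join $A$ and $A'$ by an edge when $|A\triangle A'|\in L$. Independent sets in this graph have size at most $D$.

Now draw uniform independent signs $\varepsilon_1,\dots,\varepsilon_n$, independently of $V$, and color $i$ red if $\varepsilon_i=1$ and blue otherwise. By Lemma 2, except with probability $2\cdot4^m(D/N)^{1/3}=2\cdot4^m(D/M)^{1/4}$, some adjacent pair satisfies

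$$\sum_{i\in A\triangle A'}\varepsilon_iV_i=V_{A\setminus A'}-V_{A'\setminus A}.$$

By (2), $A\triangle A'$ is then a $2r$-balanced packet for the pool $(\varepsilon_1V_1,\dots,\varepsilon_nV_n)$, and its size is in $L$. By independence and symmetry, this pool has the same distribution as $V$. Adding the two failure probabilities proves the lemma. $\square$

*Proof of Theorem 1.* Take $x=0$, $\mathcal G=\mathcal F$ and $L=\{2\ell+1,\dots,2m\}$. Consider a family of $m$-sets in which no symmetric difference has size in $L$, and fix a member $A$. Every member $A'$ satisfies $|A'\setminus A|\le\ell$ and is determined by $A'\cap A$ and $A'\setminus A$. We may therefore take $D=2^m\binom n{\le\ell}$. Lemma 3 bounds the failure probability by $3(512/C)^{m/4}$, which is at most $e^{-m}$ for large $C$. $\square$

For an i.i.d. pool, the hypothesis can be stated in terms of a single random packet:

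$$\Pr\big[\|V_1+\dots+V_m\|\le r\big]\ge u^{-m}.\tag{3}$$

If equality holds and $n\le um/e^2$, a union bound shows that an $r$-balanced packet of size $m$ exists with probability at most $e^{-m}$. The next theorem applies to pools that are larger than this by only a constant factor.

**Theorem 2.** *Suppose an i.i.d. pool satisfies (3) with $u\ge1$. If $K\ge2u$ and $n\ge CKm$, then with probability at least $1-e^{-m}$ there is a packet $S$ with $m\le|S|\le2m$ and*

$$\mathsf{bias}(S)\le2r\left\lceil\frac{\log K}{\log(K/u)}\right\rceil.$$

For $K=2u^{1+\delta}$ with $0<\delta\le1$, the bias is $O(r/\delta)$. When $r=0$ we may take $K=2u$ at no cost. Thus, if a symmetric random walk on a countable abelian group is at the origin at time $m$ with probability $p>0$, then $O(mp^{-1/m})$ independent steps are likely to contain a zero-sum subset of size between $m$ and $2m$.

*Proof.* We first choose a good packet size $s$, in analogy with the passage to a spread subfamily in Alweiss et al. (2021). Let

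$$Q_j=\sup_{x\in E}\Pr[\|V_{[j]}-x\|\le r],$$

so that $Q_0=1$. Let $s\in\{0,\dots,m\}$ maximize $K^sQ_s$, and call the maximum $W$. By (3), $K^s\ge W\ge(K/u)^m>1$. Hence $s\ge1$ and

$$\frac ms\le\frac{\log K}{\log(K/u)}.\tag{4}$$

**Finding one piece.** Consider a sub-pool of $n'=\lceil cKs\rceil\le2cKs$ sources, where $c$ is a large absolute constant. Choose $x$ with $\Pr[\|V_{[s]}-x\|\le r]\ge Q_s/2$. Define $\mathcal F$ as in Lemma 3, using $s$-subsets of the sub-pool. Then

$$M\ge(n'/s)^s\,Q_s/2\ge c^sW/2.$$

Call $A'$ *close* to $A$ if $|A'\setminus A|\le s/2$. Fix $A$ and condition on $(V_i)_{i\in A}$. An $s$-set $A'$ with $|A'\setminus A|=j$ belongs to $\mathcal F$ with conditional probability at most $Q_j\le WK^{-j}$. The number of such sets is at most

$$\binom sj\frac{(2cKs)^j}{j!}\le\binom sj(2cK)^je^s.$$

Summing over $j\le s/2$, the conditional expected number of members of $\mathcal F$ close to $A$, including $A$ itself, is at most

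$$D_0=(2e)^s(2c)^{s/2}W.$$

Let $D=e^{4s}D_0$, and let $\mathcal G$ consist of the members of $\mathcal F$ that are close to at most $D$ members of $\mathcal F$. By Markov's inequality, $\mathbb E|\mathcal F\setminus\mathcal G|\le e^{-4s}M$. Any subfamily of $\mathcal G$ with more than $D$ members contains two sets that are not close, and their symmetric difference has size in $L=\{s+1,\dots,2s\}$. Moreover,

$$D/M\le2\left(2\sqrt2\,e^5/\sqrt c\right)^s.$$

For large $c$, Lemma 3 shows that the sub-pool contains a $2r$-balanced packet with size in $L$, except with probability $e^{-3s}$.

**Assembling the pieces.** Let $h=\lceil m/s\rceil$ and take $2h$ disjoint sub-pools. Since $hs\le 2m$, they use at most $8cKm$ sources. The probability that at least $h$ of them fail is at most $4^he^{-3sh}\le e^{-m}$. Otherwise we have $h$ disjoint $2r$-balanced packets, each of size more than $s$ and at most $2m$.

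If one of them has size at least $m$, we take it alone. If not, we add them one at a time until the total size reaches $m$, at which point it is less than $2m$. The bias is at most $2rh$, and (4) completes the proof. $\square$

With a larger pool, the size can be prescribed exactly. The proof of the following theorem is in Appendix A.1.

**Theorem 3.** *Suppose an i.i.d. pool satisfies (3) with $u\ge2$ and $m$ even. If $n\ge u^Cm$, then with probability at least $1-e^{-m}$ there is a $Cr$-balanced packet of size exactly $m$. If $m/2$ is prime, then $n\ge Cu^2m$ suffices and the packet is $2r$-balanced.*

This bounds the bias of $F^{opt}$ from both sides. For $u>1$, let $b(u)$ be the smallest $r$ for which (3) holds.

**Corollary 1.** *For an i.i.d. pool of $km$ sources, with $m$ even and $k\ge2^C$, with probability at least $1-2e^{-m}$,*

$$b(e^2k)\ \le\ \min_{|S|=m}\mathsf{bias}(S)\ \le\ C\cdot b(k^{1/C}).$$

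*Proof.* The upper bound is Theorem 3. For the lower bound, there are at most $(ek)^m$ packets of size $m$, and each has bias strictly below $b(e^2k)$ with probability at most $(e^2k)^{-m}$. $\square$

The quantile $b(u)$ is the bias that $F^{min}$ reaches, with constant probability, when given $u^m$ disjoint packets. So the overlapping packets in one pool of $km$ sources are worth $k^{\Theta(m)}$ independent ones, for every norm and every symmetric distribution.

### 3.2. Lower Bounds

We next show that the main losses and assumptions above are unavoidable.

**Theorem 4.**

*(a) For all $m\ge3$, $\eta\in(0,1)$ and $M_0$, there is a pool with $M(m,m)\ge M_0$ in which, with probability at least $1-\eta$, every nonempty $2m$-balanced packet has both size and bias at least $2m-2$. Thus neither factor of 2 in Theorem 1 can be replaced by a smaller constant.*

*(b) For every fixed $C\ge1$, the bias bound in Theorem 2 is optimal up to a factor depending only on $C$, for all $K\ge2u$ and all sufficiently large $m$.*

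*(c) If symmetry is weakened to mean zero, the conclusion of Theorem 2 can require $n=\Omega(m\log m)$, even when $u=e$ and $r=0$.*

*(d) Theorem 3 is false for odd $m$.*

*Proof.* (a) We use the classical power-sum construction. Let $P>m$ be a large prime. For $i\in[P]$ let $w_i=(1,i,\dots,i^{m-2})\in\mathbb Z^{m-1}$, with entries reduced modulo $P$ to $\{0,\dots,P-1\}$.

A nonempty relation $\sum\pm w_i=0$ on distinct indices has equally many plus and minus signs, say $j$ of each, because of the first coordinate. If $j\le m-2$, the two index sets have the same first $j$ power sums modulo $P$. Newton's identities would then force these disjoint sets to coincide. So every such relation has at least $2m-2$ terms.

On the other hand, sums of $m-1$ distinct vectors $w_i$ take at most $(mP)^{m-2}$ values. Some value $y$ therefore arises from at least $R=\binom P{m-1}/(mP)^{m-2}$ sets, and $R\to\infty$ as $P\to\infty$.

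Work in $\mathbb R^{m-1}\times\mathbb R\times\mathbb R^{P+1}$ with the $\ell_1$ norm, and let $e_0,\dots,e_P$ be the standard basis of the last factor. Take independent uniform signs $\varepsilon_0,\dots,\varepsilon_P$ and an independent $\zeta\in\{0,1\}$ with $\Pr[\zeta=0]=\eta$. Set

$$V_0=\varepsilon_0(-3my,\ 3m\zeta,\ e_0),\qquad V_i=\varepsilon_i(3mw_i,\ 0,\ e_i)\quad\text{for }i\in[P].$$

Each of the $R$ sets, together with source $0$, has bias $m$ when $\zeta=0$ and all its signs are positive. Hence $M(m,m)\ge\eta2^{-m}R\ge M_0$ for large $P$. When $\zeta=1$, a nonempty packet of bias less than $3m$ must omit source $0$ and form a relation. Its bias then equals its size, which is at least $2m-2$.

(b) Let $n=\lceil CKm\rceil$ and $B=4CK$. Let each $V_i$ be $0$ with probability $1/B$, and otherwise uniform on $\{\pm e_1,\dots,\pm e_{n^3}\}$ in $\ell_1$. Put $r=\lceil m\log(B/u)/\log B\rceil\le m$. The first $m-r$ vectors all vanish with probability $B^{-(m-r)}\ge u^{-m}$, so (3) holds.

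With probability tending to 1 as $m$ grows, the pool has at most $m/2$ zeros and no coordinate is used twice. For large $m$, every packet of size at least $m$ then has bias at least

$$\frac m2\ \ge\ \frac r4\cdot\frac{\log B}{\log(B/u)}\ \ge\ \frac r{4\log_2(8C)}\cdot\frac{\log K}{\log(K/u)}.$$

(c) Let $V_i=e_{I_i}-\frac1m(1,\dots,1)\in\mathbb R^m$, with $I_i$ uniform on $[m]$. Then $\Pr[V_{[m]}=0]=m!/m^m\ge e^{-m}$. A nonempty packet of bias zero must contain all $m$ values of $I_i$. By the coupon collector bound, this requires $n\ge(1-o(1))m\log m$.

(d) Let $V_i$ be $0$ with probability $2^{-m}$ and otherwise uniform on $\{-1,1\}$. For odd $m$, (3) holds with $r=0$ and $u=8$. With probability tending to 1, a pool of size $O(m)$ contains no zero, and then no packet of odd size has bias zero. $\square$

## 4. Applications

The theorems reduce questions about the best packet to questions about one random packet. We give two examples.

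**Several issues at once.** Suppose an assembly considers $d$ issues, and each source leans for or against at most $q$ of them. Issues may differ in popularity, and positions on different issues may be correlated in any way. We want a packet that is perfectly balanced on every issue.

**Theorem 5.** *Consider an i.i.d. pool with values in $\{-1,0,1\}^d$, where each vector has at most $q$ nonzero entries. Let $2\le m\le d$ be even. If*

$$n\ge Cm\,(4d/m)^{q/2},$$

*then with probability at least $1-e^{-m}$ some packet of size between $m$ and $2m$ has bias zero.*

*Conversely, suppose $d\ge2q$ and the distribution is uniform on the vectors with exactly $q$ nonzero entries. If $n\le e^{-3}m\,(d/(16qm))^{q/2}$, then such a packet exists with probability at most $e^{-m}$.*

*Proof.* All integrals are over $[0,2\pi]^d$ with its uniform probability measure. By symmetry, the characteristic function $\psi(\theta)=\mathbb E\,e^{i\langle\theta,V_1\rangle}$ is real, and $\Pr[V_{[m]}=0]=\int\psi^m$.

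Let $\rho=\sqrt{m/(4d)}\le1/2$ and $g(\theta)=\prod_{j=1}^d(1+2\rho\cos\theta_j)$. Then $g$ is a probability density, and $\int g^2=(1+2\rho^2)^d\le e^{m/2}$. If $v\in\{-1,0,1\}^d$ has $j$ nonzero entries, then $\int e^{i\langle\theta,v\rangle}g=\rho^j$. It follows that $\int\psi g\ge\rho^q$. By the Jensen and Cauchy–Schwarz inequalities,

$$\rho^{qm/2}\le\int|\psi|^{m/2}g\le e^{m/4}\left(\int\psi^m\right)^{1/2}.$$

So (3) holds with $r=0$ and $u=\sqrt e\,(4d/m)^{q/2}$. Theorem 2 with $K=2u$ gives the first claim.

For the converse, take a packet of size $j\in[m,2m]$ and reveal the $qj$ issues of its sources one at a time. Each repeats an earlier issue with conditional probability at most $2qj/d$. Bias zero requires at least $qj/2$ repeats, so its probability is at most $2^{qj}(2qj/d)^{qj/2}\le(16qm/d)^{qj/2}$. There are at most $(en/m)^j$ packets of size $j$. A union bound gives a total probability of at most $\sum_{j\ge m}e^{-2j}\le e^{-m}$. $\square$

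For fixed $q$, this pool size has the same order as the number of edges in the hypergraph Moore bound (Bandeira et al., 2026; Schmidhuber & Hastings, 2026). That theorem applies to every $q$-uniform hypergraph and finds $O_q(m\log d)$ edges that cancel modulo 2. Theorem 5 applies to independent samples, which may repeat. It finds at most $2m$ edges, and they cancel over the integers with their given signs. Short cancellations modulo 2 in the uniform random model go back to Feige et al. (2006).

**Nonlinear regression.** We now return to the measure of Halpern & Procaccia, with evidence of any dimension and a feature map $\phi$ into $\mathbb R^d$. Write $f_\beta(x)=\langle\beta,\phi(x)\rangle$. Sources are i.i.d. pairs $(X_i,Y_i)$ with $Y_i=f_{\beta^\star}(X_i)+\xi_i$, where $\xi_i$ is symmetric given $X_i$. Whenever the matrix below is invertible, the least squares fit on a packet $S$ satisfies

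$$\hat\beta_S-\beta^\star=\Big(\sum_{i\in S}\phi(X_i)\phi(X_i)^T\Big)^{-1}V_S,\qquad V_i=\xi_i\phi(X_i).\tag{5}$$

The next result is proved in Appendix A.2. It needs no assumption on moments or densities.

**Theorem 6.** *Suppose $\phi(X_1)$ does not lie almost surely in a proper linear subspace. There are constants $c,k_0,m_0>0$, depending only on the distribution of $(\phi(X_1),\xi_1)$, such that the following holds for all $k\ge k_0$ and even $m\ge m_0$. With probability at least $1-e^{-cm}$, some packet of $m$ out of $km$ sources has $\|\hat\beta_S-\beta^\star\|_2\le k^{-cm}$.*

Halpern & Procaccia suggest measuring nonlinear bias by comparing $f(x)$ with $-f(-x)$. Suppose that $f_{\beta^\star}$ is odd, and measure the bias of $f_\beta$ by any norm of $x\mapsto(f_\beta(x)+f_\beta(-x))/2$. For $\phi(x)=(1,x)$, this function is the intercept. The measure is a seminorm of $\beta$ that vanishes at $\beta^\star$, so Theorem 6 shows that $F^{opt}$ has bias $O(k^{-cm})$. In the original model, the bias of $F^{min}$ is of order $1/k$.

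## 5. Discussion

Our results have three main limitations.

First, they establish existence and give no efficient way to find the packet. Even for real numbers, the search contains the subset sum problem. It would be useful to identify the norms for which a polynomial-time procedure comes close to Corollary 1.

Second, the factor of 2 in the packet size is optimal for independent sources, but the example in Theorem 4(a) is not i.i.d. We do not know whether, for an i.i.d. pool with $r=0$ and $m$ even, $Cum$ sources suffice for a packet of size exactly $m$. Theorem 3 gives this with a power of $u$ in place of $u$.

Third, symmetry is a real assumption about sources. It says that each pattern of slant is as likely as its opposite, and Theorem 4(c) shows that mean zero is not an adequate substitute. Measuring slant may also require knowledge of the ground truth, although the regression bias of Section 4 can be computed from the sources alone.

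## References

Achlioptas, D. and Coja-Oghlan, A. Algorithmic barriers from phase transitions. In *Proceedings of the 49th Symposium on Foundations of Computer Science (FOCS)*, pp. 793–802, 2008.

Alon, N., Babai, L., and Suzuki, H. Multilinear polynomials and Frankl–Ray-Chaudhuri–Wilson type intersection theorems. *Journal of Combinatorial Theory, Series A*, 58(2):165–180, 1991.

Alweiss, R., Lovett, S., Wu, K., and Zhang, J. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194(3):795–815, 2021.

Bandeira, A. S., Kunisky, D., Nizić-Nikolac, P., Pesenti, L., and Wang, R. The hypergraph Moore bound. arXiv:2607.14068, 2026.

Barak-Pelleg, D. and Berend, D. Power and limits of subset selection in statistical estimation. arXiv:2607.03391, 2026.

Beck, J. Roth's estimate of the discrepancy of integer sequences is nearly sharp. *Combinatorica*, 1(4):319–325, 1981.

Feige, U., Kim, J. H., and Ofek, E. Witnesses for non-satisfiability of dense random 3CNF formulas. In *Proceedings of the 47th Symposium on Foundations of Computer Science (FOCS)*, pp. 497–508, 2006.

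Frankl, P. and Wilson, R. M. Intersection theorems with geometric consequences. *Combinatorica*, 1(4):357–368, 1981.

Frankston, K., Kahn, J., Narayanan, B., and Park, J. Thresholds versus fractional expectation-thresholds. *Annals of Mathematics*, 194(2):475–495, 2021.

Halpern, D. and Procaccia, A. Unbiased information packets. Manuscript.

Kahn, J. and Kalai, G. Thresholds and expectation thresholds. *Combinatorics, Probability and Computing*, 16(3):495–502, 2007.

Karmarkar, N., Karp, R. M., Lueker, G. S., and Odlyzko, A. M. Probabilistic analysis of optimum partitioning. *Journal of Applied Probability*, 23(3):626–645, 1986.

Keevash, P. and Long, E. Frankl–Rödl-type theorems for codes and permutations. *Transactions of the American Mathematical Society*, 369(2):1147–1162, 2017.

Kim, M. P., Ghorbani, A., and Zou, J. Multiaccuracy: Black-box post-processing for fairness in classification. In *Proceedings of the AAAI/ACM Conference on AI, Ethics, and Society (AIES)*, 2019.

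Ma, Y., Nowak, R., Rigollet, P., Zhang, X., and Zhu, X. Teacher improves learning by selecting a training subset. In *Proceedings of the 21st International Conference on Artificial Intelligence and Statistics (AISTATS)*, 2018.

Matomäki, K., Maynard, J., and Shao, X. Vinogradov's theorem with almost equal summands. *Proceedings of the London Mathematical Society*, 115(2):323–347, 2017.

Mossel, E., Niles-Weed, J., Sun, N., and Zadik, I. A second moment proof of the spread lemma. arXiv:2209.11347, 2022.

Park, J. and Pham, H. T. A proof of the Kahn–Kalai conjecture. *Journal of the American Mathematical Society*, 37(1):235–243, 2024.

Schmidhuber, A. and Hastings, M. B. A spectral proof of the hypergraph Moore bound. arXiv:2607.26028, 2026.

Shangguan, C. Thresholds and spread in set systems of bounded VC-dimension. arXiv:2609.30263, 2026.

Smirnov, G. and Vershynin, R. Discrepancy and Fisher information. arXiv:2605.13107, 2026.

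Turner, P., Meka, R., and Rigollet, P. Balancing Gaussian vectors in high dimension. In *Proceedings of the 33rd Conference on Learning Theory (COLT)*, 2020.

# Appendix

## A. Missing Proofs

### A.1. Proof of Theorem 3

We use a special case of a theorem of Frankl & Wilson (1981), with the polynomial proof of Alon et al. (1991).

**Lemma 4.** *Let $p$ be 1 or a prime, and let $n'\ge2p$. Every family of more than $e^p(n'/p)^{p-1}$ subsets of $[n']$ of size $2p-1$ contains $A,A'$ with $|A\triangle A'|=2p$.*

*Proof.* For $p=1$, any two distinct singletons will do. Let $p$ be prime and suppose there is no such pair. For distinct members, $|A\setminus A'|$ lies in $\{1,\dots,2p-1\}\setminus\{p\}$, so it is nonzero modulo $p$. Over $\mathbb F_p$, the polynomial

$$1-\Big(2p-1-\sum_{i\in A}z_i\Big)^{p-1}$$

therefore equals 1 at the indicator vector of $A$ and 0 at that of every other member. These polynomials are linearly independent as functions on $\{0,1\}^{n'}$ and have degree at most $p-1$. Hence the family has at most $\binom{n'}{\le p-1}$ members. Finally,

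$$\binom{n'}{\le p-1}(p/n')^{p-1}\le(1+p/n')^{n'}\le e^p.\qquad\square$$

Let $p\le m/2$ be 1 or a prime, put $s=2p-1$, and consider a sub-pool of $n'\ge2p$ sources. Conditioning on the last $m-s$ summands in (3) gives a point $x$ with $\Pr[\|V_{[s]}-x\|\le r]\ge u^{-m}$.

Apply Lemma 3 to $s$-subsets of the sub-pool, with $\mathcal G=\mathcal F$ and $L=\{2p\}$. We have $M\ge(n'/(2p))^{2p-1}u^{-m}$. By Lemma 4 we may take $D=e^p(n'/p)^{p-1}$, so $D/M\le(4ep/n')^pu^m$. The sub-pool therefore contains a $2r$-balanced packet of size exactly $2p$, except with probability at most

$$3\left[\left(\frac{2^{18}e\,p}{n'}\right)^pu^m\right]^{1/4}.\tag{6}$$

If $m/2$ is prime, take $p=m/2$ and $n'=n\ge Cu^2m$. Then (6) is at most $e^{-m}$ for large $C$, which proves the second claim.

For general even $m$ we split $m/2$ into comparable primes, a device also used by Keevash & Long (2017). Every sufficiently large odd integer $h$ is a sum of three primes, each within $h^{3/5}$ of $h/3$ (Matomäki et al., 2017). A large even $h$ reduces to this case after subtracting an odd prime in $[h/4,h/2]$, which exists by Bertrand's postulate. The remaining, boundedly many, values of $h$ are sums of ones. So there is an absolute integer $a$ such that $m/2$ is a sum of at most $a$ terms, each equal to 1 or a prime and each at least $m/(2a)$.

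Give each term $p$ its own sub-pool of $n'=\lfloor n/a\rfloor$ sources. For large $C$ we have $n'/p\ge u^C/a$. Since $u\ge2$ and $p\ge m/(2a)$, the bound (6) is at most $e^{-m}/a$ once $C$ is large enough. With probability at least $1-e^{-m}$ every sub-pool succeeds. The union of the resulting packets has size $m$ and bias at most $2ar$. $\square$

### A.2. Proof of Theorem 6

The support of $\phi(X_1)$ contains $d$ linearly independent points. Choose disjoint small balls $U_1,\dots,U_d$ around them, and $\gamma>0$, such that $\sum_jw_jw_j^T\succeq\gamma I$ whenever $w_j\in U_j$ for all $j$.

Say that source $i$ has *type $j$* if $\phi(X_i)\in U_j$ and $\|V_i\|_\infty\le B$. Choose $B$ large enough that every type has probability at least some $\alpha>0$. Types are unchanged when the noise is negated. Hence, conditioned on the types, the vectors $V_i$ of each type form an i.i.d. pool. By the Chernoff bound, every type has at least $\alpha km/2$ sources, except with probability $de^{-\alpha km/8}$.

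Let $C$ be the constant of Theorem 3 and put $u=(\alpha k/2)^{1/C}$, which is at least 2 for large $k_0$. For $m\ge2d$, write $m=m_1+\dots+m_d$ with each $m_j$ even and at least $m/(2d)$.

A sum of $m_j/2$ vectors of type $j$ lies in $[-Bm,Bm]^d$. Divide this cube into $t^d$ equal cubes, where $t=\lfloor u^{m_j/d}\rfloor$. Two independent such sums fall in the same small cube with probability at least $t^{-d}\ge u^{-m_j}$. By symmetry, their difference is distributed as a sum of $m_j$ vectors of type $j$. Thus (3) holds for type $j$ and size $m_j$, in the $\ell_\infty$ norm, with

$$r=4Bm\,u^{-m/(2d^2)}\ge2Bm/t.$$

By Theorem 3, except with probability $de^{-m/(2d)}$, each type $j$ supplies a $Cr$-balanced packet of size $m_j$. Their union $S$ has size $m$ and satisfies $\|V_S\|_\infty\le dCr$. It contains at least $m/(2d)$ disjoint groups with one source of each type, so

$$\sum_{i\in S}\phi(X_i)\phi(X_i)^T\succeq\frac{\gamma m}{2d}\,I.$$

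Equation (5) now gives

$$\|\hat\beta_S-\beta^\star\|_2\le\frac{8CBd^{5/2}}{\gamma}\,u^{-m/(2d^2)}.$$

For large $k_0$ and $m_0$ and small $c$, this is at most $k^{-cm}$, and the total failure probability is at most $e^{-cm}$. $\square$
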